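# The Approximation Threshold of Resource Allocation with Four or More Resources Is 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of choosing a most profitable set of tasks, each with a fixed time interval and a requirement for each of $d$ resources, so that no resource is ever overdrawn. For $d=1$, Calinescu, Chakrabarti, Karloff and Rabani obtained the ratio $1/2-\varepsilon$ by treating large and small tasks separately, and an approximation scheme is now known. We show that for every fixed $d\ge4$ their ratio is the best possible unless P = NP: $1/2-\varepsilon$ is achievable in polynomial time, while $1/2+\varepsilon$ is NP-hard, even with unit profits. Two resources already make the problem APX-hard. Both hardness results use requirements written in binary. We also give, for every fixed $d$, a polynomial-time $(1-\varepsilon)$-approximation that may exceed the capacities by a factor of $1+\varepsilon$.

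## 1 Introduction

Consider a system with a few reusable resources, each in fixed supply, and a list of tasks. Each task asks for some amount of every resource during a fixed interval of time, and pays a profit if it is accepted. We want to accept the most profitable set of tasks that the system can serve. With one resource this is the Resource Allocation Problem, or RAP, of Calinescu, Chakrabarti, Karloff and Rabani [8]. With $d$ resources we call it $d$-RAP.

Several resources are common in applications. A reservation on a server, for example, takes processor time, memory and bandwidth at once. The number of resources is usually small, so we treat $d$ as a constant throughout.

Formally, the input consists of a capacity vector $B\in\mathbb Z_{>0}^d$ and $n$ tasks. Task $i$ has an interval $I_i=[s_i,t_i)$ with integer endpoints, a requirement vector $b_i\in\mathbb Z_{\ge0}^d$ with $b_i\le B$, and an integer profit $p_i\ge0$. Numbers are written in binary, and vectors are compared coordinatewise. A set $S$ of tasks is a *packing* if
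$$\sum_{i\in S:\ t\in I_i} b_i\ \le\ B\qquad\text{for all }t .$$
We seek a packing of maximum profit $p(S)=\sum_{i\in S}p_i$, and denote that maximum by $\mathsf{OPT}$. Approximation ratios are at most 1.

The problem is the common generalization of RAP, where $d=1$, and of $d$-dimensional Knapsack, where all intervals coincide.

### 1.1 Prior Work

The first constant ratios for RAP are due to Phillips et al. [19] and Bar-Noy et al. [5]. Calinescu et al. [8] reached $1/2-\varepsilon$. They solve the large tasks exactly by dynamic programming, solve the small tasks almost exactly by rounding a linear program, and keep the better packing. They left open whether RAP is MaxSNP-hard or has a polynomial-time approximation scheme (PTAS).

Later work mostly concerns Unsplittable Flow on a Path, in which the single capacity may vary with time. RAP is strongly NP-hard [7], but Bansal et al. [4] and Batra et al. [6] gave quasi-polynomial approximation schemes. In polynomial time, the factor of two lost by separating large and small tasks stood for sixteen years, until Grandoni et al. [16] improved on it. The same authors had earlier given a PTAS that may slightly exceed the capacities [15]. Finally, Grandoni, Mömke and Wiese [14] gave a true PTAS. For one resource, then, the factor of two is not inherent. Hardness of approximation is known when tasks may also move within time windows [2].

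The other special case, $d$-dimensional Knapsack, also has a PTAS for every fixed $d$ [13], though not an efficient one under standard assumptions [18]. Hwang [17] gives an approximation scheme for interval jobs with vector requirements that are assigned to machines instead of being selected for profit. For $d$-RAP with fixed $d$, we know of no earlier result that rules out a PTAS.

### 1.2 Our Results

Although both special cases have approximation schemes, their common generalization does not. With four resources, no polynomial-time algorithm beats the ratio obtained by discarding all the large tasks or all the small ones, unless P = NP.

**Theorem 1.1.** *For every fixed $d\ge4$ and $\varepsilon>0$, it is NP-hard to approximate $d$-RAP within $1/2+\varepsilon$, even if all profits equal 1.*

The matching algorithm is a straightforward adaptation of [8].

**Theorem 1.2.** *For every fixed $d$ and $\varepsilon>0$, there is a deterministic polynomial-time $(1/2-\varepsilon)$-approximation algorithm for $d$-RAP.*

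A simpler reduction shows that the PTAS of [14] cannot be extended even to a second resource, unless P = NP.

**Theorem 1.3.** *For every fixed $d\ge2$, $d$-RAP is APX-hard, even if all profits are at most 4.*

The barrier disappears if the capacities may be exceeded slightly.

**Theorem 1.4.** *For every fixed $d$ and $\varepsilon>0$, a deterministic polynomial-time algorithm finds a set of tasks that has profit at least $(1-\varepsilon)\mathsf{OPT}$ and is a packing for the capacities $(1+\varepsilon)B$.*

Both reductions use requirements with polynomially many bits, and we make no hardness claim for unary inputs. We do not determine the exact threshold for $d=2$ or $d=3$.

Here is the idea behind Theorem 1.1. The large tasks encode a labeling of a Label Cover instance, and a small task fits beside them only if it represents a satisfied constraint. A packing can cheat, because giving up a few large tasks makes room for many small ones. We prevent this by nesting the construction $K$ times, so that every large task serves on all $K$ time scales. Cheating on one scale then costs as much as before but gains $K$ times less. The data of the $K$ scales are stored as the digits of three numbers, so the number of resources does not grow with $K$. A fourth resource limits the profit available where the large tasks are absent altogether.

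Some ingredients are borrowed. Exponentially growing staircases appear in the integrality gap example of Chakrabarti et al. [9], and recursively nested intervals in the scheduling lower bound of Chuzhoy and Naor [11]. Lemma 2.3 uses the technique of grouping by requirement, as in Chekuri et al. [10]. Theorem 1.4 follows the outline of the one-resource schemes in [6, 15], which bound profit densities and then run a dynamic program over time scales.

### 1.3 Organization of the Rest of the Paper

Section 2 fixes notation, gives a rounding lemma and proves Theorem 1.2. Section 3 proves Theorem 1.3 and introduces the encoding used for the main result. Section 4 proves Theorem 1.1, and Section 5 proves Theorem 1.4.

## 2 Preliminaries

**Assumption 2.1.** *In Sections 2 and 5, all endpoints lie in $\{0,\dots,T\}$ with $T\le2n$, every capacity is scaled to 1, and no task has $b_i=0$.*

This loses nothing. Only the order of the endpoints matters, and a task with $b_i=0$ can always be accepted.

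**Definition 2.2.** Task $i$ is *active* at time $t$ if $t\in I_i$. For $x\in[0,1]^n$, let $\mathrm{load}_x(t)=\sum_{i:\,t\in I_i}x_ib_i$. We identify sets with their characteristic vectors, and write $\|b\|$ for the largest coordinate of $b$.

A bound on a vector by a scalar applies to every coordinate. Summing over the coordinates shows that
$$\mathrm{load}_x(t)\le c\quad\Longrightarrow\quad\sum_{i:\,t\in I_i}x_i\|b_i\|\le dc. \tag{1}$$
Let $\mathrm{LP}(c)$ be the linear program
$$\text{maximize } p\cdot x\quad\text{subject to}\quad \mathrm{load}_x(t)\le c\ \ (t=0,\dots,T-1),\qquad x\in[0,1]^n .$$

### 2.1 Rounding the LP

Given $0<\varepsilon\le1/2$, put $g=\lceil8d/\varepsilon\rceil$ and $\delta=\varepsilon/(8(g+1)^d)$. In the algorithms, a task is *small* if $\|b_i\|\le\delta$ and *large* otherwise.

**Lemma 2.3.** *Let $x\in[0,1]^n$ be supported on small tasks, with $\mathrm{load}_x\le2$ at all times. In polynomial time we can find a subset $S$ of its support with $p(S)\ge p\cdot x$ and $\mathrm{load}_S(t)\le\mathrm{load}_x(t)+\varepsilon$ for all $t$.*

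*Proof.* If $2^{-h-1}<\|b_i\|\le2^{-h}$, round each coordinate of $b_i$ up to a multiple of $2^{-h}/g$. Each coordinate grows by at most $2\|b_i\|/g$. By (1), the load of $x$ grows by at most $4d/g\le\varepsilon/2$.

Group the tasks in the support by $h$ and by their rounded vector. Within a group, require that the number of chosen tasks active at each time $t$ be at most $\lceil\sum x_i\rceil$, where the sum is over the group's tasks active at $t$. These constraints have an interval matrix, which is totally unimodular, and $x$ satisfies them. So we can find an integral solution whose profit is at least that of $x$ on the group.

Each group exceeds its rounded fractional load by at most $2^{-h}$. There are at most $(g+1)^d$ groups for each $h$, and $2^{-h}<2\delta$. The total excess is therefore at most $4\delta(g+1)^d=\varepsilon/2$. □

### 2.2 Combining the Large and Small Tasks

*Proof (of Theorem 1.2).* By (1), a packing has at most $d/\delta$ large tasks active at any time. Hence an optimal packing of large tasks can be found by a dynamic program over $t=0,\dots,T-1$, whose state is the set of chosen tasks active at $t$. Consecutive states must agree on the tasks active at both times, and a profit is collected when its task starts. There are $n^{O(d/\delta)}$ states.

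For the small tasks, solve $\mathrm{LP}(1)$ restricted to them, multiply the solution by $1-\varepsilon$, and apply Lemma 2.3. This gives a packing with at least $1-\varepsilon$ times the profit of the best packing of small tasks. The better of the two packings has profit at least $(1-\varepsilon)\mathsf{OPT}/2$. □

## 3 The Two-Resource Reduction

In both reductions every task has a *key*, which is a vector of exponents. A small task fits beside a large one exactly when its key is at most the key of the large one.

*Proof (of Theorem 1.3).* It suffices to treat $d=2$. We reduce from Max Cut on cubic graphs, which is APX-hard [1]. Let the graph have vertices $1,\dots,\nu$ and $m=3\nu/2$ edges. Let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ count the neighbors of $v$ that are smaller and larger than $v$, respectively. Create the following tasks.

- For each vertex $v$ and $x\in\{0,1\}$, a large task $(v,x)$ with interval $[v,v+1)$ and key $(2v+x,\ 2\nu+1-2v-x)$. Its profit is $1+\mathrm{in}(v)$ if $x=1$, and $1+\mathrm{out}(v)$ if $x=0$.
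- For each edge $uv$ with $u<v$, a small task with interval $[u,v+1)$, key $(2u+1,\ 2\nu+1-2v)$ and profit 2.

Put $M=m+1$, and give both resources capacity $B_0=2M^{2\nu+2}$. In resource $r$, a small task with key $\kappa$ requires $M^{\kappa_r}$, and a large task with key $\kappa$ requires $B_0-mM^{\kappa_r}$.

A large task requires more than $B_0/2$, so at most one is chosen per vertex. The small tasks all fit together. The amount $mM^{\kappa_r}$ left by a large task suffices for all small tasks with exponent at most $\kappa_r$, and for no small task with a greater exponent. So the only other constraint is the comparison of keys.

For $u\le w\le v$, the task of $uv$ fits beside $(w,x)$ if and only if $2u+1\le2w+x\le2v$. It therefore conflicts with exactly two tasks, $(u,0)$ and $(v,1)$.

Suppose that a packing has no large task at $v$. Since $v$ has degree 3, either $\mathrm{in}(v)\le1$ or $\mathrm{out}(v)\le1$. In the first case, add $(v,1)$ and remove the small tasks that conflict with it. The profit changes by at least $1+\mathrm{in}(v)-2\,\mathrm{in}(v)\ge0$. In the second case, add $(v,0)$ in the same way.

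Thus any packing can be turned, without loss, into one that has a task $(v,x_v)$ for every $v$ and all the small tasks that fit. Its profit is
$$\nu+\sum_{uv:\ u<v}\bigl(2x_u(1-x_v)+x_v+(1-x_u)\bigr)\ =\ \nu+m+\mathrm{cut}(x),$$
because a cut edge contributes 2 to the sum and any other edge contributes 1. The maximum cut has at least $m/2$ edges, so $\mathsf{OPT}$ is at most $13/3$ times its size. This is an L-reduction. □

## 4 The Four-Resource Reduction

We start from Label Cover with bounded degrees. The following form comes from the PCP theorem [3], Feige's regular version of 3SAT [12] and parallel repetition [20].

**Theorem 4.1 ([3, 12, 20]).** *For every $\eta>0$ there are integers $q\ge2$ and $\Delta$ for which the following problem is NP-hard. The input is a bipartite graph $(U,V,E)$ with all degrees between 1 and $\Delta$, and a map $\pi_e:[q]\to[q]$ for each edge. A labeling $\ell:U\cup V\to[q]$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. One must distinguish two cases:*

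- *Yes: some labeling satisfies every edge.*
- *No: no labeling satisfies more than $\eta|E|$ edges.*

Fix an integer $k\ge3$ and apply the theorem with $\eta=k^{-3}$. Put $m=|E|$ and
$$C=q(q+1)\Delta,\qquad \sigma=\frac1{k(k+1)m}.$$

### 4.1 The Gadget

A *block* is a sequence of $w=|U|+q|V|$ *slots*. It has first a slot for each $u\in U$, and then a slot for each pair $(v,a')\in V\times[q]$. The gadget consists of $k^2$ consecutive blocks. Its $N=k^2w$ slots are numbered $0,\dots,N-1$ from left to right.

Every slot $z$ has *options* $a\in[q]$. With $Q=q+1$, the key of an option is
$$\kappa(z,a)=\bigl(Qz+a,\ \ Qz+Q-a,\ \ Q(N-1-z)+a\bigr).$$
At a slot for a pair $(v,a')$, any option $a\ge2$ is said to *open* the slot, and has cost $c(z,a)=\sigma\deg(v)/k$. All other options have cost 0.

There is a *request* $\rho=(\beta,e,a)$ for each $\beta\in[k^2-k]$, each edge $e=(u,v)$ and each $a\in[q]$. Its first slot $z$ is the slot of $u$ in block $\beta$. Its last slot $z'$ is the slot of $(v,\pi_e(a))$ in block $\beta+k$. It *spans* the slots $z,\dots,z'$, of which there are more than $kw=N/k$. Its key is
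$$\kappa(\rho)=\bigl(Qz+a,\ \ Qz+Q-a,\ \ Q(N-1-z')+2\bigr).$$
All entries of all keys lie in $\{0,\dots,D-1\}$, where $D=QN$.

An *assignment* $\alpha$ gives an option $\alpha(z)$ to some or all of the slots. It *allows* $\rho$ if $\kappa(\rho)\le\kappa(z,\alpha(z))$ for every assigned slot $z$ that $\rho$ spans. Let $\mathrm{req}(\alpha)$ be the number of allowed requests, and let $\mathrm{cost}(\alpha)$ be the total cost of the options used.

From one slot to the next, the first two coordinates of the keys increase and the third decreases. Hence the interior slots of a request never exclude it. At its first slot, the first two coordinates force equality of the options. At its last slot, only the third coordinate matters. So $\alpha$ allows $(\beta,e,a)$ if and only if both of the following hold:

- its first slot is unassigned or has option $a$;
- its last slot is unassigned or open.

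**Lemma 4.2.**

(i) *In the Yes case there is an assignment $\alpha$ of all slots with $\sigma\,\mathrm{req}(\alpha)-\mathrm{cost}(\alpha)\ge1-3/k$, for which each slot is spanned by at most $(k+1)m$ allowed requests.*

(ii) *In the No case, every assignment $\alpha$ that leaves a set $Z$ of slots unassigned satisfies*
$$\sigma\,\mathrm{req}(\alpha)-\frac{\mathrm{cost}(\alpha)}k\ \le\ \frac1k+\frac{C|Z|}N .$$

*Proof.* (i) Let $\ell$ satisfy every edge. In every block, give the slot of $u$ the option $\ell(u)$, and open exactly the slots $(v,\ell(v))$. For each $\beta$ and $e$, exactly one request is allowed. A slot is spanned by requests from at most $k+1$ values of $\beta$, which gives the last claim. Moreover,
$$\sigma\,\mathrm{req}(\alpha)=\sigma(k^2-k)m=\frac{k-1}{k+1},\qquad \mathrm{cost}(\alpha)=k^2\cdot\frac{\sigma m}k=\frac1{k+1}.$$
The difference is $1-3/(k+1)$.

(ii) Suppose first that $Z=\emptyset$, and fix $\beta$. Let $\ell(u)$ be the option at the slot of $u$ in block $\beta$. For $v\in V$, let $f(v)$ be the maximum, over $a'\in[q]$, of the number of edges $e=(u,v)$ with $\pi_e(\ell(u))=a'$. Labeling each $v$ by a maximizer shows that $\sum_vf(v)\le\eta m$.

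Let $o(v)$ be the number of open slots of $v$ in block $\beta+k$. At most $\min\{\deg(v),\,o(v)f(v)\}$ allowed requests end at slots of $v$ in that block. Together, these requests and slots contribute at most
$$\sigma\Bigl(\min\{\deg(v),\,o(v)f(v)\}-\frac{o(v)\deg(v)}{k^2}\Bigr)$$
to the left side of (ii). This quantity is at most 0 if $o(v)\ge k^2$, and at most $\sigma k^2f(v)$ otherwise. Summing over $v$ and $\beta$ gives at most $k^2\cdot\sigma k^2\eta m\le k^2\eta=1/k$.

For general $Z$, give option 1 to every slot of $Z$. This does not change the cost. A request that ceases to be allowed has its first or last slot in $Z$, so there are at most $q\Delta|Z|$ such requests. Finally, $\sigma N\le w/m\le q+1$, whence $\sigma q\Delta|Z|\le C|Z|/N$. □

### 4.2 Nesting the Gadget

Put
$$K=kC,\qquad\Lambda=K(k+1)m .$$
Note that $K$ depends only on $k$. Until Subsection 4.4, time is the interval $[0,1)$.

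A *node* of depth $j\le K$ is a string $y=(y_1,\dots,y_j)$ of slots. We identify nodes with intervals. The empty string is $[0,1)$, and the children $yz$ of $y$, for $z=0,\dots,N-1$, divide $y$ into equal parts from left to right. Thus $y$ has length $|y|=N^{-j}$. The nodes of depth $K$ are the *leaves*.

For keys $\kappa^1,\dots,\kappa^j$ with $j\le K$, define
$$\langle\kappa^1,\dots,\kappa^j\rangle=\sum_{h=1}^jD^{K-h}\kappa^h .$$
Each of the three coordinates of this vector is a $K$-digit number in base $D$. Its leading digits come from $\kappa^1,\dots,\kappa^j$, and its remaining digits are zero.

**Large tasks.** For each leaf $y'$ and each $A\in[q]^K$, there is a task $(y',A)$ with interval $y'$ and key
$$\langle\kappa(y'_1,A_1),\dots,\kappa(y'_K,A_K)\rangle .$$
Its profit is $N^{-K}$ minus $K$ *charges*, the $j$th of which is $N^{1-K}c(y'_j,A_j)/K$. We omit the task if this profit is not positive.

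**Small tasks.** For each $j\in[K]$, each node $y$ of depth $j-1$, each $a\in[q]^{j-1}$ and each request $\rho$, there is a task $(y,a,\rho)$. Its interval is the union of the children $yz$ such that $\rho$ spans $z$. Its profit is $\sigma|y|/K$, and its key is
$$\langle\kappa(y_1,a_1),\dots,\kappa(y_{j-1},a_{j-1}),\ \kappa(\rho)\rangle .$$
The interval has length at least $|y|/k$, and $\sigma/K=1/(k\Lambda)$. Hence every small task $i$ satisfies
$$p_i\le|I_i|/\Lambda. \tag{2}$$

**Definition 4.3.** A *selection* consists of a set $\mathcal L$ of large tasks and a number $x_i\in[0,1]$ for each small task, subject to three conditions.

1. $\mathcal L$ has at most one task in each leaf.
2. At every time, the $x_i$ of the active small tasks sum to at most $\Lambda$.
3. If $x_i>0$ and $i$ overlaps a task of $\mathcal L$, then the key of $i$ is at most the key of that task.

Its profit is $p(\mathcal L)+\sum_ip_ix_i$. It is *integral* if every $x_i$ is 0 or 1.

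The next lemma shows that three coordinates suffice to run all $K$ levels at once.

**Lemma 4.4.** *Let a small task $(y,a,\rho)$, with $y$ of depth $j-1$, overlap a large task $(y',A)$. The key of the small task is at most that of the large task if and only if*
$$a=(A_1,\dots,A_{j-1})\qquad\text{and}\qquad\kappa(\rho)\le\kappa(y'_j,A_j).$$

*Proof.* Since the tasks overlap, $y$ is a prefix of $y'$. Suppose that $a\ne(A_1,\dots,A_{j-1})$, and let $h$ be the first index at which they differ. The two keys agree in their first $h-1$ digits. The $h$th digit of the small task is the greater one in coordinate 1 if $a_h>A_h$, and in coordinate 2 if $a_h<A_h$. In either case the inequality between the keys fails.

If $a=(A_1,\dots,A_{j-1})$, the keys agree in their first $j-1$ digits. The small task has only zeros after digit $j$, so digit $j$ decides the comparison in each coordinate. □

### 4.3 Completeness and Soundness

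**Lemma 4.5.** *In the Yes case, some integral selection has profit at least $2-3/k$.*

*Proof.* Take $\alpha$ from Lemma 4.2(i), and apply it to strings slot by slot. In each leaf $y'$, select $(y',\alpha(y'))$ unless it was omitted. At each node $y$ of depth less than $K$, select $(y,\alpha(y),\rho)$ for every request $\rho$ that $\alpha$ allows.

Condition 1 is clear. Condition 2 holds because each of the $K$ depths contributes at most $(k+1)m$ active tasks. Condition 3 follows from Lemma 4.4.

For each $j$, the $j$th charges sum over all leaves to $\mathrm{cost}(\alpha)/K$. Omitting tasks of nonpositive profit cannot lower the total, so the large tasks earn at least $1-\mathrm{cost}(\alpha)$. The small tasks earn $\sigma\,\mathrm{req}(\alpha)/K$ at each depth. The total is at least $1+\sigma\,\mathrm{req}(\alpha)-\mathrm{cost}(\alpha)\ge2-3/k$. □

**Lemma 4.6.** *In the No case, every selection has profit at most $1+3/k$.*

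*Proof.* Fix a selection $(\mathcal L,x)$. Call a node *sparse* if less than a $1/k$ fraction of its leaves contain a task of $\mathcal L$. Call it *dense* if neither it nor any of its ancestors is sparse.

Let $X$ be the union of the sparse nodes, and let $|X|$ be its length. Then $X$ is the disjoint union of the maximal sparse nodes, and every node that is not dense lies in $X$. A small task with $x_i>0$ is *hidden* if its interval lies in $X$, and *exposed* otherwise. We bound the profit in three parts.

*The large tasks, before charges.* These earn the total length of the leaves they occupy. That is at most $1-|X|+|X|/k$.

*The hidden tasks.* By (2) and Condition 2, these earn at most
$$\frac1\Lambda\sum_{i\text{ hidden}}x_i|I_i|\ \le\ |X| .$$

*The exposed tasks, less the charges.* If $(y,a,\rho)$ is exposed, then $y$ is dense and $\rho$ spans a slot $z$ for which $yz$ is dense. That child contains a task of $\mathcal L$, which determines $a$ by Lemma 4.4. So there is at most one exposed task for each pair $(y,\rho)$.

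Fix a dense node $y$ of depth $j-1<K$. Let $Z_y$ be the set of slots $z$ for which $yz$ is sparse. For each $z\notin Z_y$, choose a task $(y',A)\in\mathcal L$ inside $yz$ that minimizes $c(z,A_j)$, and put $\alpha_y(z)=A_j$. By Condition 3 and Lemma 4.4, the assignment $\alpha_y$ allows the request of every exposed task at $y$. These tasks therefore earn at most
$$\frac{|y|}K\,\sigma\,\mathrm{req}(\alpha_y).$$

For $z\notin Z_y$, the child $yz$ contains at least $N^{K-j}/k$ tasks of $\mathcal L$. Each has a $j$th charge of at least $N^{1-K}c(z,\alpha_y(z))/K$. Since $|y|=N^{1-j}$, the $j$th charges inside $y$ add up to at least
$$\frac{|y|}K\cdot\frac{\mathrm{cost}(\alpha_y)}k .$$
By Lemma 4.2(ii), the profit of the exposed tasks at $y$, less these charges, is at most
$$\frac{|y|}K\Bigl(\frac1k+\frac{C|Z_y|}N\Bigr). \tag{3}$$

Now sum (3) over the dense nodes of depth less than $K$. No charge is used twice, and unused charges only lower the profit. The lengths $|y|$ sum to at most $K$. The quantity $|y||Z_y|/N$ is the total length of the sparse children of $y$. Those children are maximal sparse nodes, so across all depths they are disjoint, and these quantities sum to at most 1. The third part is therefore at most $1/k+C/K=2/k$.

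Adding the three parts gives at most $1+|X|/k+2/k\le1+3/k$. □

### 4.4 Proof of Theorem 1.1

It remains to turn keys into requirements and profits into numbers of copies. It suffices to treat $d=4$ and $\varepsilon\le1/2$. Choose $k>3/\varepsilon$, and put
$$P=Kk^2(k+1)mN^K,\qquad M=P\Lambda+1,\qquad B_0=2M^{D^K}.$$
For every task $i$, the number $n_i=Pp_i$ is a positive integer and is at most $P$. For a small task at a node of depth $j-1$, it equals $kN^{K-j+1}$, which divides $P$.

Divide each leaf into $P$ equal parts, and rescale time so that these parts have length 1. Resources 1, 2 and 3 have capacity $B_0$, and resource 4 has capacity $P\Lambda$. Replace each task $i$, with key $\kappa$, by $n_i$ *copies* of profit 1.

- The copies of a large task occupy the first $n_i$ parts of its leaf, one part each. Each requires $B_0-P\Lambda M^{\kappa_r}$ of resource $r\le3$, and none of resource 4.
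- The copies of a small task all have the interval of that task. Each requires $(P/n_i)M^{\kappa_r}$ of resource $r\le3$, and $P/n_i$ of resource 4.

Since $K$ is constant, there are polynomially many copies. Every number has $O(D^K\log M)$ bits, which is also polynomial. All entries of keys are less than $D^K$, so a large copy requires more than $B_0/2$ of each of the first three resources.

*From an integral selection to a packing.* Take all copies of the selected tasks. Condition 2 gives the constraint for resource 4. Consider a time at which a large copy with key $\kappa$ is active; by Condition 1 there is only one. By Condition 3, each active small copy requires at most $M^{\kappa_r}$ times as much of resource $r\le3$ as of resource 4. Together the small copies require at most $P\Lambda M^{\kappa_r}$, which is the amount left. At all other times they require at most $P\Lambda M^{D^K-1}<B_0$. So we have a packing, and its profit is $P$ times that of the selection.

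*From a packing to a selection.* For a small task $i$, let $x_i$ be the fraction of its copies in the packing. Resource 4 gives Condition 2.

No two large copies in the packing overlap. In each leaf that contains one, take the last one and put its task into $\mathcal L$. This gives Condition 1. If that copy occupies the $h$th part of the leaf, then the packing has at most $h$ large copies in the leaf, while the chosen task has $n_i\ge h$.

A small copy that meets this leaf covers all of it, and so overlaps the chosen copy. Let $\kappa$ be the key of the chosen copy. If the key of the small copy exceeded $\kappa$ in coordinate $r$, it would require at least $M^{\kappa_r+1}>P\Lambda M^{\kappa_r}$ of resource $r$, and would not fit. This gives Condition 3. So we have a selection, and its profit is at least $1/P$ times that of the packing.

By Lemmas 4.5 and 4.6, $\mathsf{OPT}\ge(2-3/k)P$ in the Yes case and $\mathsf{OPT}\le(1+3/k)P$ in the No case. Our choice of $k$ gives $(1/2+\varepsilon)(2-3/k)>1+3/k$. Hence a $(1/2+\varepsilon)$-approximation algorithm would distinguish the two cases. □

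## 5 The Augmentation Algorithm

We now prove Theorem 1.4, under Assumption 2.1. Let $\varepsilon=1/k$ for an integer $k\ge5$, and take $\delta$ from Subsection 2.1. We shall obtain profit at least $(1-5\varepsilon)\mathsf{OPT}$ with load at most $1+4\varepsilon$. Rescaling $\varepsilon$ then gives the theorem.

### 5.1 Bounding the Profit Densities

Put $\theta=\delta/d$. We claim that $\mathrm{LP}(\theta)$ has value at most $2\,\mathsf{OPT}$. By Lemma 2.3, the part of a solution on the small tasks can be rounded to a packing without loss. On the large tasks, (1) shows that the active $x_i$ sum to at most 1 at every time. By total unimodularity, that part can be rounded without loss to a set of disjoint tasks, which is also a packing.

Compute an optimal solution $x$ of $\mathrm{LP}(\theta)$ and an optimal dual solution. The dual has variables $y_t\in\mathbb R^d_{\ge0}$ and $z_i\ge0$. It minimizes $\theta\sum_{t,r}y_{t,r}+\sum_iz_i$ subject to
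$$z_i+\sum_{t\in I_i\cap\mathbb Z}b_i\cdot y_t\ \ge\ p_i\qquad\text{for all }i.$$
Let $F=\{i:z_i>0\}$. By complementary slackness, $x_i=1$ on $F$, so $\mathrm{load}_F\le\theta\le\varepsilon$. We accept all of $F$ and remove it from the instance. Let $S^*$ be what remains of an optimal packing.

Put $\mu_t=\sum_ry_{t,r}$ and $W=\sum_t\mu_t$, so that $W\le2\,\mathsf{OPT}/\theta$. If $W=0$, the remaining tasks have no profit and we are done. Otherwise, stretch time so that $[t,t+1)$ gets length $(\mu_t+W/T)/(2W)$. Time is now $[0,1)$, every task has length at least $1/(2T)$, and the dual constraints give
$$p_i\le2W\|b_i\|\,|I_i|\qquad(i\notin F). \tag{4}$$

### 5.2 The Cells

Put $\gamma=1/\lceil8d^2/(\theta\varepsilon^2)\rceil$ and $G=\gamma^{-k}$. For an *offset* $a\in\{0,\dots,k-1\}$, let $\lambda_\ell=\gamma^{a+(\ell-1)k}$ for $\ell\ge0$. Let $L$ be the least index with $\lambda_L<\gamma/(2T)$. Then $L=O(\log n)$ and $\lambda_0/\lambda_L=O(n)$, with constants depending on $d$ and $\varepsilon$.

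A *shift* is a multiple $\varphi$ of $\lambda_L$ in $[0,\lambda_0)$. The points $\varphi+\lambda_\ell\mathbb Z$ cut the line into half-open *cells* of level $\ell$. Each cell of level $\ell<L$ has $G$ children of level $\ell+1$. We consider only the cells of level 0 that meet $[0,1)$, of which there are at most two, and their descendants down to level $L$.

A task *belongs* to a cell $J$ of level $\ell<L$ if
$$I_i\subseteq J\qquad\text{and}\qquad\lambda_{\ell+1}/\gamma<|I_i|\le\gamma\lambda_\ell .$$
A task belongs to at most one cell, and is *regular* if it belongs to one.

Let $S$ be a set of regular tasks and $J$ a cell of positive level. Let $\mathrm{peak}_S(J)$ be the coordinatewise maximum, over $t\in J$, of the load of those tasks of $S$ that belong to the parent of $J$. Let $\mathrm{height}_S(J)$ be the sum of $\mathrm{peak}_S(J')$ over the cells $J'\supseteq J$ of positive level.

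**Lemma 5.1.** *For some offset and shift, there is a set $S\subseteq S^*$ of regular tasks such that $p(S)\ge p(S^*)-5\varepsilon\,\mathsf{OPT}$ and $\mathrm{height}_S(J)\le1+\varepsilon$ for every cell $J$.*

*Proof.* Choose the offset and then the shift uniformly at random. A task with $\gamma^{h+1}<|I_i|\le\gamma^h$ satisfies the length condition for some level $\ell$, unless $a\equiv h$ or $a\equiv h+1\pmod k$. When it does, a boundary between cells of level $\ell$ cuts it with probability at most $\gamma+\lambda_L/\lambda_\ell\le2\gamma$. Since $\gamma\le\varepsilon$, for some choice the regular tasks of $S^*$ form a set $S'$ with $p(S')\ge(1-4\varepsilon)p(S^*)$.

For a cell $J$ of positive level, let $e(J)$ be the sum of $\|b_i\|$ over the tasks of $S'$ that belong to the parent of $J$ and meet $J$ without containing it. For every $t\in J$,
$$\mathrm{peak}_{S'}(J)\ \le\ \bigl(\text{load at $t$ of the tasks of $S'$ that belong to the parent of $J$}\bigr)+e(J). \tag{5}$$
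Each task $i$ contributes to $e(J)$ for at most two cells $J$, both of length at most $\gamma|I_i|$. By (1),
$$\sum_Je(J)\,|J|\ \le\ 2\gamma\sum_{i\in S'}\|b_i\|\,|I_i|\ \le\ 2\gamma d .$$

Call a cell $J$ *bad* if $\sum_{J'\supseteq J}e(J')>\varepsilon$, where the sum is over cells of positive level. Descendants of bad cells are bad, and no cell of level 0 is bad. By Markov's inequality, the union of the bad cells has length at most $2\gamma d/\varepsilon$.

Obtain $S$ from $S'$ by deleting the tasks that belong to bad cells. By (4) and (1), the profit lost is at most
$$2Wd\cdot\frac{2\gamma d}\varepsilon\ \le\ \frac{8\gamma d^2}{\theta\varepsilon}\,\mathsf{OPT}\ \le\ \varepsilon\,\mathsf{OPT}.$$

It remains to bound the heights. If $J$ is not bad, fix $t\in J$ and sum (5) over $J$ and its ancestors. This gives $\mathrm{height}_S(J)\le\mathrm{load}_{S'}(t)+\varepsilon\le1+\varepsilon$.

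If $J$ is a maximal bad cell, fix a coordinate and choose $t\in J$ at which $\mathrm{peak}_{S'}(J)$ is attained in that coordinate. Then (5) holds for $J$, in that coordinate, without the term $e(J)$. The parent of $J$ is not bad, so the same bound follows.

Finally, the cells strictly inside a bad cell have peak zero in $S$, and add no height. □

### 5.3 The Dynamic Program

*Proof (of Theorem 1.4).* Try every offset and shift. Let $\mathcal V$ be the set of vectors in $[0,1+2\varepsilon]^d$ whose entries are multiples of $\varepsilon/L$. It has polylogarithmic size.

Let $J$ be a cell of level less than $L$, and let $c$ assign a vector $c_{J'}\in\mathcal V$ to each child $J'$ of $J$. Define $\mathrm{val}(J,c)$ as the maximum of $p\cdot x$ over the vectors $x\in[0,1]^n$ such that

- $x$ is supported on the tasks that belong to $J$;
- $x$ is integral on the large tasks;
- $\mathrm{load}_x(t)\le c_{J'}$ for every child $J'$ and every $t\in J'$.

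A task that belongs to $J$ is longer than a child of $J$, so it is active at the left endpoint of some child. By (1), any such $x$ therefore uses at most $2dG/\delta$ large tasks. We compute $\mathrm{val}(J,c)$ in polynomial time by enumerating the large tasks and solving a linear program for the small ones.

For $v\in\mathcal V$, put $f(J,v)=0$ if $J$ has level $L$. Otherwise put
$$f(J,v)=\max\Bigl\{\mathrm{val}(J,c)+\sum_{J'}f(J',v+c_{J'})\ :\ v+c_{J'}\in\mathcal V\text{ for every child }J'\Bigr\}.$$
There are polynomially many pairs $(J,v)$, and $|\mathcal V|^G$ choices of $c$ for each. So the table can be filled in polynomial time.

Tracing back from the entries $f(J,0)$ for the cells of level 0 gives a vector $x$ that is integral on the large tasks. Its load at any time is at most the sum of the vectors $c_{J'}$ chosen for the cells containing that time, and hence at most $1+2\varepsilon$.

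Now take the offset, shift and set $S$ of Lemma 5.1, and round every peak up to a multiple of $\varepsilon/L$. Heights grow by at most $\varepsilon$, so the rounded peaks are permissible choices of the $c_{J'}$. Therefore the best $x$ found satisfies $p\cdot x\ge p(S)$.

Round the small tasks of $x$ by Lemma 2.3, and add $F$. The load is at most $1+4\varepsilon$, and the profit is at least
$$p(F)+p(S^*)-5\varepsilon\,\mathsf{OPT}\ \ge\ (1-5\varepsilon)\,\mathsf{OPT}. \qquad\square$$
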